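# Sharp limits on lower confidence bounds for the prevalence of monotone spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi (2023) gave lower confidence bounds, valid under arbitrary interference, for the number of units whose binary outcome is changed by the treatment of others. We determine how large such bounds can be when treatment is completely randomized and the true outcomes are monotone in the treatments of neighbors in a known network. For bounded degrees, Choi's interval with median-split weights is first-order optimal at every such truth, up to relabeling of neighbors.

Suppose that half of the $N$ units are treated, that each has $d$ neighbors, and that each, treated or not, is affected by at most half of the treatment patterns of its neighbors. For bounded degrees, the best fraction of the prevalence that can be guaranteed is then exactly $2^{1-d}\binom{d-1}{\lfloor (d-1)/2\rfloor}$, about $\sqrt{2/(\pi d)}$. This extends to degrees $N^{o(1)}$. In that range, if the sign of the spillovers may be assumed, the best fraction is $1$ up to $d=\log_2N$. It then follows an explicit entropy curve, eventually exceeding the first fraction by a factor of $\sqrt{\pi\log N}$. On near-optimal expanders, no design that treats the same number of units improves the first fraction by more than a constant factor.

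## 1 Introduction

One way to summarize interference in an experiment is to count the units whose outcome differs from what it would have been had nobody else been treated. Choi (2023) showed that this count $\psi$ can be bounded from below using only the randomization. An observed network enters the test statistic, but need not be correct. The bound is conservative, and the accompanying minimax theorem concerns a proxy for $\psi$ that depends on the chosen weights. This leaves open how much of the gap between the bound and $\psi$ could be removed by a better method.

We answer this question under complete randomization, for truths in which each outcome is an arbitrary nondecreasing function of the neighbors' treatments. Coverage is still required under all forms of interference. For every such truth, we compute the first-order value that a bound can guarantee over relabelings of each unit's neighbors (Theorem 1). One bound attains all of these values at once. It compares units above and below the median number of treated neighbors.

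We then find the exact worst case of this value (Theorem 2). For degrees $N^{o(1)}$ we do the same for two related problems (Theorem 3). In the first, the analyst may assume that spillovers are nonnegative. In the second, the target is the number $K\ge\psi$ of units whose outcome can depend on others under some assignment.

To state the answers, let a fraction $p$ of the units be treated, let each unit have $d$ neighbors, and let $S\sim\mathrm{Bin}(d,p)$ have median $m$. Let $[a,b]$ be the set of $t\in[0,1]$ with $d\,\mathrm{kl}(t,p)\le\log N$, where $\mathrm{kl}$ is the binary relative entropy. Each unit receives a weight in $[0,1]$, which is $0$ if it ignores its neighbors and $1$ if it copies the treatment of one of them. To first order, the best bound that can be guaranteed is the total weight multiplied by the following constant.

| Target | Coverage is required under | Optimal constant |
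|---|---|---|
| $\psi$ | arbitrary interference | $\mathbb E\lvert S-m\rvert/d$ |
| $\psi$ | nonnegative spillovers, or only the monotone network model | $p-a$ |
| $K$ | any of the above | $b-a$ |

Thus the assumption-free bound for $\psi$ is governed by the typical fluctuation of the treated fraction in a neighborhood. The other two are governed by its extreme fluctuation among $N$ neighborhoods. Finally, on the best expanders the order $d^{-1/2}$ of the first row cannot be improved by any design that treats the same number of units, clustered or not (Theorem 4).

The guarantees follow from one sharp correlation inequality for monotone Boolean functions. The limits follow from populations that produce the same distribution of data with different prevalences. All optimality claims are to first order. We do not optimize the margins of error.

## 2 Related Literature

The estimand $\psi$, and the use of bounded mean-zero weights to bound it, are due to Choi (2023), who built on tests of no interference such as Aronow (2012) and Athey et al. (2018). Choi (2024) bounds $K$ by inverse-propensity contrasts between two exposure groups. Our statistic for $K$ is a version of his. Bounds under a sign assumption appear in Choi (2017). Our contributions are the optimal choice of weights, the exact guarantees, and the matching limits for all procedures.

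Gao et al. (2026) prove that an exposure model cannot be tested uniformly against a larger one, and give a consistent test against linear-in-means alternatives. Their result shows that power requires some restriction on the truth. Like them, we use mixtures with equal observable laws, but we use them to measure how much prevalence can be certified. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for a different problem, the estimation of average effects. Our mixtures use the equivalence between following a random neighbor and having a uniform random threshold, familiar from Kempe et al. (2003).

Blum et al. (1998) showed that a nearly balanced monotone function has correlation $\Omega(d^{-1/2})$ with majority. Kalai et al. (2016) bound correlations with symmetric functions up to constants. We need exact constants, which Lemma 3 supplies. Its case with $p=1/2$ and an antipodal function is contained in Corollary 1.3 of Chang et al. (2026). Our proof uses a discrete form of the S-shape theorem of Moore and Shannon (1956), which we obtain by the spectral argument of Tanner (1984).

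## 3 Problem Formulation

### 3.1 Preliminaries

Unit $i\in[N]$ has treatment $X_i\in\{0,1\}$ and outcome $Y_i=f_i(X)\in\{0,1\}$. The mappings $f=(f_1,\dots,f_N)$ are fixed and unknown. A known network with adjacency matrix $G$ gives unit $i$ a set of neighbors $\eta_i\subseteq[N]\setminus\{i\}$. Put $d_i=|\eta_i|$ and $S_i=\sum_{j\in\eta_i}X_j$.

Exactly $T$ units are treated, and $p=T/N$. We write $P$ for probability under the design. We write $P^\circ$ and $\mathbb E^\circ$ for the auxiliary law under which treatments are independent Bernoulli$(p)$. Logarithms are natural unless marked.

### 3.2 Estimands

Let $e_i$ be the $i$th unit vector, so that $\theta_i^*=f_i(X_ie_i)$ is the outcome of unit $i$ when nobody else is treated. The estimands are
$$
\psi=\sum_{i=1}^N|Y_i-\theta_i^*|,\qquad K=\#\{i: f_i(x)\text{ is not a function of }x_i\text{ alone}\}.
$$
We consider three classes of mappings, $\mathcal M\subseteq\mathcal F_+\subseteq\mathcal F$.

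- $\mathcal F$ contains all mappings.
- $\mathcal F_+$ requires $f_i(x)\ge f_i(x_ie_i)$ for all $i$ and $x$.
- $\mathcal M$ requires $f_i(x)=h_{i,x_i}(x_{\eta_i})$, where $h_{i0}$ and $h_{i1}$ are nondecreasing Boolean functions.

Protective spillovers are covered by exchanging the outcome labels.

A *bound* $\ell=\ell(X,Y)$ may depend on the network, the design, and independent randomization. It is *$\alpha$-valid for $\psi$ over a class* if $P(\ell>\psi)\le\alpha$ for every $f$ in the class. Validity for $K$ is defined in the same way.

### 3.3 Monotone Spillovers

Let $f\in\mathcal M$. The *profile* $g_{ix}(k)$ is the average of $h_{ix}$ over inputs with exactly $k$ ones. It is nondecreasing in $k$. With $\mu_{ix}=\mathbb E^\circ h_{ix}(X_{\eta_i})$, the *weight* of unit $i$ is
$$
w_i(f)=p\,w(\mu_{i1})+(1-p)\,w(\mu_{i0}),\qquad w(\mu)=\min\Big\{\frac{\mu}{p},\frac{1-\mu}{1-p}\Big\}\in[0,1].
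$$

A *relabeling* of $f$ permutes the arguments of $h_{i0}$ and $h_{i1}$ by one permutation for each unit $i$. It preserves profiles and weights.

A *copy model on* $I\subseteq[N]$ has $f_i(x)=x_{j(i)}$ for some $j(i)\in\eta_i$ when $i\in I$, and $f_i=0$ otherwise. It has $w_i=1\{i\in I\}$ and $K=|I|$.

### 3.4 Interval Estimation

Fix $q\in(0,1/2]$ and let $S\sim\mathrm{Bin}(d,p)$. Let $k_q$ be the smallest $k$ with $P(S\le k)\ge q$. Define $A_q(k)=1/q$ for $k<k_q$ and $A_q(k)=0$ for $k>k_q$. Choose $A_q(k_q)\in[0,1/q]$ so that $\mathbb EA_q(S)=1$. Define $B_q$ in the same way from the upper tail. Then
$$
a_q(d)=\mathbb E[A_q(S)S/d],\qquad b_q(d)=\mathbb E[B_q(S)S/d]
$$
are the mean treated fractions in the lowest and highest $q$-fraction of neighborhoods.

Write $A_{q,i}$ and $B_{q,i}$ for these functions evaluated at $S_i$ with $d=d_i$. With $D$ the degree bound of Assumption 2 below, set
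$$
\Delta_q=4\sqrt{\frac{(D+1)N\log N}{q}}+\frac{(D+1)\log N}{q},\qquad \Delta=\Delta_{1/2}.
$$
Our bounds are
$$
\ell_q=\sum_{i=1}^NY_i(1-A_{q,i})-\Delta_q,\qquad
\ell^K_q=\sum_{i=1}^N\big\{1-Y_iA_{q,i}-(1-Y_i)B_{q,i}\big\}-\Delta_q .
$$

The case $q=1/2$ is the median split. The function $1-A_{1/2}$ takes values in $[-1,1]$. It equals $-1$ below the median $m=k_{1/2}$ and $+1$ above it. Let $m_i$ be this median for unit $i$, and define
$$
\kappa(d)=p-a_{1/2}(d)=\frac{\mathbb E|S-m|}{d},\qquad
\Psi(f)=\sum_{i=1}^N\mathbb E^\circ\big|g_{i,X_i}(S_i)-g_{i,X_i}(m_i)\big| .
$$

## 4 Optimality and Limits

### 4.1 Assumptions

**Assumption 1.** $X$ is uniform over the assignments that treat $T\ge2$ units, and $\rho\le p\le1-\rho$ for some $\rho>0$.

**Assumption 2.** Each unit has between $1$ and $D$ neighbors and is a neighbor of at most $D$ units, where $D^2\le N$.

Under these assumptions $\Delta=O(\sqrt{DN\log N})$.

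### 4.2 Optimality of the Median Split

Theorem 1 shows that $\Psi(f)$ is the amount of prevalence that can be certified without assumptions. It is proven in Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) The bound $\ell_{1/2}$ is $(1/N)$-valid for $\psi$ over $\mathcal F$. For every $f\in\mathcal M$,*
$$P\big(\ell_{1/2}\ge\Psi(f)-2\Delta\big)\ge1-1/N .$$

*(b) Let $\ell$ be $\alpha$-valid for $\psi$ over $\mathcal F$. Every $f\in\mathcal M$ has a relabeling under which*
$$P\big(\ell>\Psi(f)+2\Delta\big)\le\alpha+2/N .$$

In (b), the bound $\ell$ may be designed with knowledge of all the profiles. It lacks only the knowledge of which neighbor plays which role. If each outcome depends only on $(X_i,S_i)$, relabeling changes nothing and (b) holds at $f$ itself. Bounds with asymptotic coverage along every sequence of experiments are also covered, with $\alpha+o(1)$ in place of $\alpha$.

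*Remark 1.* For constant $D$ and $\rho$, the interval of Choi (2023) with recentered median-split weights has lower endpoint at least $\sum_iY_i(1-A_{1/2,i})-O(\sqrt N)$. So does its convex relaxation. Both therefore attain $\Psi(f)$ to first order.

*Remark 2.* Part (b) remains true if $\ell$ need only be valid when each outcome depends on $(X_i,S_i)$ alone, provided $2\sum_i(1-p)^{d_i}$ is added to the probability. So once all degrees exceed a suitable multiple of $\log N$, assuming this exposure model gives no first-order gain.

Both remarks are proven in Appendix A.4.

### 4.3 The Exact Guaranteed Fraction

Theorem 2 shows that copying one neighbor is the hardest monotone response to certify. It is proven in Appendix B.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Every $f\in\mathcal M$ satisfies $\Psi(f)\ge\sum_i\kappa(d_i)\,w_i(f)$. Equality holds for copy models.*

*(b) Suppose $d_i=d$ for all $i$. If $f\in\mathcal M$ has $\mu_{ix}\le p$ whenever $h_{ix}$ is nonconstant, then with probability at least $1-2/N$,*
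$$\ell_{1/2}\ \ge\ \frac{\kappa(d)}{p}\,\psi-3\Delta .$$
*Conversely, let $\ell$ be $\alpha$-valid for $\psi$ over $\mathcal F$, and let $I\subseteq[N]$. Under some copy model on $I$, with probability at least $1-\alpha-3/N$,*
$$\ell\ \le\ \frac{\kappa(d)}{p}\,\psi+3\Delta .$$

By the central limit theorem, $\kappa(d)\sim\sqrt{2p(1-p)/(\pi d)}$ as $d\to\infty$. The error $\Delta$ is $o(N\kappa(d))$ whenever $D=o(\sqrt{N/\log N})$.

*Remark 3.* The condition in (b) says that no unit is more likely to be affected than treated, under $P^\circ$. A cap $\mu_{ix}\le r$ with fixed $r\in(p,1)$ still gives a fraction of order $d^{-1/2}$, because then $w(\mu)\ge\mu(1-r)/\{r(1-p)\}$. Some cap is necessary. If every unit responds as soon as one neighbor is treated and $m\ge1$, then $\Psi=N(1-p)^d$ while $\mathbb E^\circ\psi=N-N(1-p)^d$.

### 4.4 Signed Spillovers and the Estimand $K$

Define $a(d)$ and $b(d)$ by
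$$
[a(d),b(d)]=\{t\in[0,1]: d\,\mathrm{kl}(t,p)\le\log N\},\qquad \mathrm{kl}(t,p)=t\log\frac tp+(1-t)\log\frac{1-t}{1-p}.
$$
Theorem 3 gives the remaining two constants. It is proven in Appendix C.

**Theorem 3.** *Consider a sequence of experiments satisfying Assumptions 1 and 2, with $\rho$ constant and $D=N^{o(1)}$. Let $q=D^2(\log N)^3/N$. There is a sequence $\varepsilon_N\to0$, depending only on $\rho$ and the sequence $D$, such that the following hold for large $N$.*

*(a) The bound $\ell_q$ is $(1/N)$-valid for $\psi$ over $\mathcal F_+$, and $\ell^K_q$ is $(1/N)$-valid for $K$ over $\mathcal F$. For every $f\in\mathcal M$, each of*
$$
\ell_q\ge\sum_i\{p-a(d_i)\}\{w_i(f)-\varepsilon_N\},\qquad
\ell_q^K\ge\sum_i\{b(d_i)-a(d_i)\}\{w_i(f)-\varepsilon_N\}
$$
*holds with probability at least $1-1/N$.*

*(b) Let $\ell$ be $\alpha$-valid for $\psi$ over $\mathcal M$, and let $I\subseteq[N]$. Under some copy model $f$ on $I$,*
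$$
P\Big(\ell>\sum_i\{p-a(d_i)\}\{w_i(f)+\varepsilon_N\}\Big)\le\alpha+\varepsilon_N .
$$
*If $\ell$ is instead $\alpha$-valid for $K$ over $\mathcal M$, the same holds with $b(d_i)-a(d_i)$ in place of $p-a(d_i)$.*

*Remark 4.* We have $a(d)=0$ exactly when $(1-p)^d\ge1/N$, and $b(d)=1$ exactly when $p^d\ge1/N$. When $d/\log N\to\infty$, expanding $\mathrm{kl}$ at $p$ gives
$$
p-a(d)\sim b(d)-p\sim\sqrt{\frac{2p(1-p)\log N}{d}}\sim\sqrt{\pi\log N}\ \kappa(d).
$$
In this regime the sign assumption improves the guarantee for $\psi$ by a factor of $\sqrt{\pi\log N}$, whatever the value of $p$. For $K$, even assuming the whole model $\mathcal M$ does not improve the guarantee at any degree $N^{o(1)}$.

### 4.5 Other Designs

One might hope to avoid Theorem 2 by clustering the treatment. Theorem 4 limits the gain on expanders. It is proven in Appendix D.

**Theorem 4.** *Let $G$ be undirected and $d$-regular, with $\|Gv\|_2\le\lambda\|v\|_2$ for all $v\perp\mathbf 1$. Consider any design that always treats exactly $T=pN\ge2$ units. Let $\ell$ be $\alpha$-valid for $\psi$ over $\mathcal F$ under that design. Under some copy model on $[N]$, with probability at least $1-\alpha-2/N$,*
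$$
\psi\ge pN-\sqrt{N\log N}\qquad\text{and}\qquad \ell\le\frac{\lambda}{d}\sqrt{p(1-p)}\,N+\sqrt{N\log N}.
$$

For fixed $d\ge3$, a random $d$-regular graph has $\lambda\le2\sqrt d$ with probability tending to one (Friedman, 2008). On such graphs, no design covered by the theorem improves on $\kappa(d)/p$ by more than a factor that tends to $\sqrt{2\pi}$ as $d$ grows. We make no claim about designs in which the number treated is random.

## 5 Example

Let $p=1/2$ and let every unit have $d$ neighbors. The fraction in Theorem 2 becomes
$$
c_d=2\kappa(d)=2^{1-d}\binom{d-1}{\lfloor (d-1)/2\rfloor}.
$$
Its values at $d=3,5,11,21$ are $0.5$, $0.375$, $0.246$ and $0.176$.

Take $d=3$. If every unit follows the majority of its neighbors, then $\Psi=N/2$ and the median split recovers $\psi$ to first order. If every unit copies one unknown neighbor, $\psi$ is again about $N/2$, but only $N/4$ can be certified. The reason is that the data have the same law as in a population with $Y_i=1\{U_i\le S_i/3\}$ and $\theta^*_i=1\{U_i\le1/3\}$, for independent uniform $U_i$. In that population only a quarter of the units are affected.

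For a copy model on all units, both parts of Theorem 3 give the same fraction $1-2a(d)$ of their targets. It is also the optimal guaranteed fraction of $\psi$, under the sign assumption, for the class in Theorem 2(b). It equals $1$ for $d\le\log_2N$. For larger $d$ it equals
$$
1-2H_2^{-1}\Big(1-\frac{\log_2N}{d}\Big),
$$
where $H_2^{-1}$ is the inverse of the binary entropy on $[0,1/2]$.

| $d/\log_2N$ | $\le1$ | $2$ | $4$ | $10$ |
|---|---|---|---|---|
| $1-2a(d)$ | $1$ | $0.78$ | $0.57$ | $0.37$ |

For comparison, with odd $d$ the contrast of Choi (2024) based on majority exposure estimates only $c_dN$ when $K=N$. Contrasting extreme exposures therefore improves the bound on $K$ by a factor that is unbounded as $d$ and $N$ grow. No such improvement is possible for $\psi$ without assumptions.

These figures are limits. The sequence $\varepsilon_N$ may decay slowly, and we do not suggest that the extreme weights are preferable in small experiments.

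## A Proof of Theorem 1

### A.1 Preliminaries

Call $v_i$ *local* if it is a function of $(X_i,X_{\eta_i})$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $q\in(0,1/2]$. Suppose each $v_i$ is local, takes values in an interval of length $1/q$, and has variance at most $2/q$ under $P^\circ$. Then*
$$P\Big(\sum_i(v_i-\mathbb E^\circ v_i)>\Delta_q\Big)\le1/N,$$
*and the same holds for $-v_i$.*

In particular, Lemma 1 applies with $q=1/2$ to any local terms in $[-1,1]$.

**Lemma 2.** *Fix any design, and let $\xi$ be $\psi$ or $K$. Let $F$ and $F'$ be random mappings independent of $X$. Suppose $\ell$ is $\alpha$-valid for $\xi$ over a class containing every value of $F'$. Suppose $F(x)$ and $F'(x)$ have the same law for every $x$ in a set $\mathcal E$. Then for every $c$,*
$$
P\big(\ell(X,F(X))>c\big)\le\alpha+P(X\notin\mathcal E)+P\big(\xi(F')>c,\ X\in\mathcal E\big).
$$

The left side is an average over $F$, so some value $f$ of $F$ satisfies the same inequality.

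We also use three standard facts and conventions.

- By Hoeffding's inequality, a sum of at most $N$ independent Bernoulli variables exceeds its mean by more than $\sqrt{N\log N}$ with probability at most $1/N$. The same holds for the lower tail. Note that $\sqrt{N\log N}\le\Delta$.
- Under Assumptions 1 and 2, any event $E$ determined by $X_{\eta_i}$ satisfies
$$P(E)\le2P^\circ(E).\tag{1}$$
Indeed, with falling factorials, a pattern of $k$ ones among $d\le D$ units has probability $(T)_k(N-T)_{d-k}/(N)_d$. This is at most $p^k(1-p)^{d-k}N^d/(N)_d$, and $(N)_d/N^d\ge1-d^2/(2N)\ge1/2$.
- $U_1,\dots,U_N$ denote independent uniform variables on $(0,1)$, independent of $X$.

### A.2 Proof of Theorem 1

*Part (a).* Let $u_i=1-A_{1/2,i}$. Since $|u_i|\le1$, every $f\in\mathcal F$ satisfies
$$\sum_iY_iu_i\le\psi+\sum_i\theta_i^*u_i .$$
The term $\theta_i^*u_i$ is local. It has mean zero under $P^\circ$, because $\theta^*_i$ depends only on $X_i$, while $u_i$ has mean zero and depends only on $X_{\eta_i}$. Lemma 1 gives validity.

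If $f\in\mathcal M$, then $Y_iu_i$ is local. Condition on $(X_i,S_i)$ and use $\mathbb E^\circ[u_i\mid X_i]=0$ to obtain
$$
\mathbb E^\circ[Y_iu_i]=\mathbb E^\circ\big[\{g_{i,X_i}(S_i)-g_{i,X_i}(m_i)\}u_i\big]=\mathbb E^\circ\big|g_{i,X_i}(S_i)-g_{i,X_i}(m_i)\big|.\tag{2}
$$
The last step holds because the profile is nondecreasing and $u_i$ is the sign of $S_i-m_i$ when $S_i\neq m_i$. Lemma 1 now gives the lower bound on $\ell_{1/2}$.

*Part (b).* Let $F$ be the relabeling of $f$ by independent uniform permutations. For each assignment $x$, the outcomes $F_i(x)$ are independent Bernoulli variables with means $g_{i,x_i}(S_i(x))$. Define
$$
F_i'(x)=\begin{cases}1\{U_i\le g_{i,x_i}(S_i(x))\}&\text{if }\sum_jx_j\ge2,\\ 1\{U_i\le g_{i,x_i}(m_i)\}&\text{otherwise.}\end{cases}\tag{3}
$$
Since $T\ge2$, the laws of $F(x)$ and $F'(x)$ agree on the support of the design.

Under $F'$ we have $\theta_i^*=1\{U_i\le g_{i,X_i}(m_i)\}$. Given $X$, the count $\psi(F')$ is therefore a sum of independent Bernoulli variables, with mean
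$$\sum_i\big|g_{i,X_i}(S_i)-g_{i,X_i}(m_i)\big| .$$
By Lemma 1, this mean exceeds $\Psi(f)+\Delta$ with probability at most $1/N$. By Hoeffding's inequality, $P(\psi(F')>\Psi(f)+2\Delta)\le2/N$. Lemma 2 completes the proof. ∎

### A.3 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* We use the inequality of Finner (1992). If $Z_1,\dots,Z_N\ge0$ are functions of independent variables, and each variable enters at most $r$ of them, then
$$\mathbb E\prod_iZ_i\le\prod_i(\mathbb EZ_i^r)^{1/r}.$$
See Gavinsky et al. (2015) for related tail bounds. Here $r=D+1$.

A centered variable $V$ with $|V|\le M$ and variance at most $\sigma^2$ satisfies Bernstein's bound $\log\mathbb Ee^{sV}\le\sigma^2s^2/\{2(1-sM/3)\}$ for $0<s<3/M$. Take $M=1/q$ and $\sigma^2=2/q$. Then for $0<s<1/c$,
$$
\log\mathbb E^\circ e^{s\sum_i(v_i-\mathbb E^\circ v_i)}\le\frac{\nu s^2}{2(1-cs)},\qquad \nu=\frac{2rN}{q},\quad c=\frac r{3q}.
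$$
Hence the sum exceeds $\sqrt{2\nu z}+cz$ with $P^\circ$-probability at most $e^{-z}$ (Boucheron et al., 2013, Section 2.4). At $z=3\log N$ this threshold is at most $\Delta_q$.

Finally, $P$ is $P^\circ$ conditioned on $\sum_iX_i=T$. That event has probability at least $1/(N+1)$, because $T$ is the mode of $\mathrm{Bin}(N,T/N)$. The claim follows from $(N+1)/N^3\le1/N$. ∎

*Proof of Lemma 2.* The event $\{\ell>c,\ X\in\mathcal E\}$ has the same probability under $F$ and $F'$. Under $F'$ it implies either $\ell>\xi(F')$, or $\xi(F')>c$ and $X\in\mathcal E$. The first alternative has probability at most $\alpha$ conditionally on $F'$. ∎

### A.4 Proof of Remarks 1 and 2

*Remark 1.* Let $\tilde u_i=u_i-\mathbb E[u_i\mid X_i]$, with the expectation taken under the design. For constant $D$, each pattern of $X_{\eta_i}$ has conditional probability within $O(1/N)$ of its probability under $P^\circ$. So $\tilde u_i=u_i+O(1/N)$. These weights are local, bounded and conditionally centered, as Choi's Assumption 3 requires.

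Let $Q_{ij}=\mathbb E[\tilde u_i\tilde u_j\mid X_i,X_j]$. Choi's endpoint minimizes $\|Y-\theta\|_1$ over binary $\theta$ that satisfy $|\tilde u^\top\theta|\le z\sqrt{\theta^\top Q\theta}$ or $|\tilde u^\top\theta|\le N^{1/3}$, where $z$ is a normal quantile. His Lemma 7 gives $Q_{ij}=O(1/N)$ uniformly over distinct pairs that are neither adjacent nor share a neighbor. The absolute row sums of $Q$ are therefore bounded by a constant $C$, and $\theta^\top Q\theta\le CN$.

The relaxation replaces $\theta^\top Q\theta$, on $[0,1]^N$, by a quantity no larger than the least trace of a nonnegative diagonal matrix dominating $Q$. That trace is also at most $CN$.

In both cases every feasible $\theta$ has $\tilde u^\top\theta=O(\sqrt N)$. Hence
$$\|Y-\theta\|_1\ge\frac{\tilde u^\top(Y-\theta)}{1+O(1/N)}\ge u^\top Y-O(\sqrt N).$$

*Remark 2.* In (3), replace the condition $\sum_jx_j\ge2$ by $S_i(x)\ge1$. Then $F_i'$ depends only on $(x_i,S_i(x))$, and $\theta^*$ is unchanged. Repeat the proof with $\mathcal E=\{x:S_i(x)\ge1\text{ for all }i\}$. By (1), $P(X\notin\mathcal E)\le2\sum_i(1-p)^{d_i}$. ∎

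## B Proof of Theorem 2

The proof rests on the following inequality, in which equality holds for $h(z)=z_1$.

**Lemma 3.** *Let $Z\in\{0,1\}^d$ have independent Bernoulli$(p)$ entries with sum $S$, where $0<p<1$. Let $h$ be a nondecreasing Boolean function with mean $\mu$. For every nondecreasing $u:\{0,\dots,d\}\to\mathbb R$,*
$$
\mathrm{Cov}\big(h(Z),u(S)\big)\ \ge\ w(\mu)\,\mathrm{Cov}\big(S/d,u(S)\big).
$$

### B.1 Proof of Theorem 2

*Part (a).* Apply Lemma 3 to each $h_{ix}$ with $u=1-A_{1/2}$. This $u$ is nondecreasing with mean zero, and $\mathrm{Cov}(S/d,u(S))=\kappa(d)$. Averaging over $X_i$ gives $\mathbb E^\circ[Y_iu_i]\ge w_i\,\kappa(d_i)$, and (2) gives the inequality. A copying unit has profile $k/d_i$, which gives equality.

*Part (b).* If $h_{ix}$ is constant, it contributes nothing to $\psi$ or to $w_i$. Otherwise $h_{ix}(0)=0$, so given $X_i=x$ the unit is affected with $P^\circ$-probability $\mu_{ix}$. This equals $p\,w(\mu_{ix})$ because $\mu_{ix}\le p$. Thus
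$$\mathbb E^\circ\psi=p\sum_iw_i .$$
By Lemma 1, each one-sided deviation of $\psi$ from this value exceeds $\Delta$ with probability at most $1/N$. Also $\kappa(d)/p\le1$.

The first claim now follows from Theorem 1(a) and part (a). For the second, apply Theorem 1(b) to a copy model on $I$. Its relabelings are copy models on $I$, and each has $\Psi=\kappa(d)|I|=(\kappa(d)/p)\,\mathbb E^\circ\psi$. ∎

### B.2 Proof of Lemma 3

We first show that a monotone profile increases at least as fast as $k/d$ on the odds scale.

**Lemma 4.** *Let $g$ be the profile of a nondecreasing Boolean function $h$ on $\{0,1\}^d$. Let $j<k$, and suppose $y=g(j)>0$ and $z=g(k)<1$. Then $s=j/d$ and $t=k/d$ lie in $(0,1)$, and*
$$
\frac{y}{1-y}\cdot\frac{1-s}{s}\ \le\ \frac{z}{1-z}\cdot\frac{1-t}{t}.
$$

*Proof.* The profile is nondecreasing, so it lies strictly between $0$ and $1$ on $\{j,\dots,k\}$. Since $g(0),g(d)\in\{0,1\}$, we have $1\le j<k\le d-1$. By chaining, it suffices to treat $k=j+1$.

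Identify inputs with subsets of $[d]$. Let $R$ be a uniform $(j+1)$-subset. Given $R$, let $R'$ and $R''$ be independent uniform $j$-subsets of $R$, and put $\varphi=P(h(R')=1\mid R)$. Then $\mathbb E\varphi=y$. By monotonicity, $\varphi=0$ unless $h(R)=1$. Cauchy–Schwarz gives $y^2\le z\,\mathbb E\varphi^2$, so
$$
P\big(h(R')=1,\ h(R'')=0\big)=y-\mathbb E\varphi^2\le\frac{y(z-y)}{z}.\tag{4}
$$

With probability $j/(j+1)$ we have $R'\ne R''$. Given this, $(R',R'')$ is a uniform oriented edge of the Johnson graph on $j$-subsets of $[d]$. That graph is $j(d-j)$-regular, and its second largest eigenvalue is $j(d-j)-d$ (Brouwer et al., 1989, Theorem 9.1.2). The spectral gap inequality therefore gives
$$
P\big(h(R')=1,\ h(R'')=0\big)\ge\frac{j}{j+1}\cdot\frac{d}{j(d-j)}\,y(1-y)=\frac{t-s}{t(1-s)}\,y(1-y).\tag{5}
$$
Together, (4) and (5) yield
$$\frac{z-y}{z(1-y)}\ge\frac{t-s}{t(1-s)}.$$
Subtracting both sides from $1$ gives $\dfrac{y(1-z)}{z(1-y)}\le\dfrac{s(1-t)}{t(1-s)}$, which is the claim. ∎

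*Proof of Lemma 3.* Replace $Z$ by $\mathbf 1-Z$, $p$ by $1-p$, $h$ by $1-h(\mathbf 1-\cdot)$, and $u$ by $-u(d-\cdot)$. This preserves monotonicity, both covariances, and the value of $w$. We may therefore assume $\mu\le p$.

Put $c=w(\mu)=\mu/p\le1$ and $e(k)=g(k)-ck/d$, so that $\mathbb Ee(S)=0$. We claim that there is no pair $j<k$ with $e(j)>0>e(k)$. For such a pair, $y>cs\ge0$ and $z<ct\le1$, so Lemma 4 applies. But
$$
\frac{y}{1-y}\cdot\frac{1-s}{s}>\frac{c(1-s)}{1-cs}\ge\frac{c(1-t)}{1-ct}>\frac{z}{1-z}\cdot\frac{1-t}{t},
$$
where the middle step uses $c\le1$ and $s<t$. This contradicts Lemma 4.

If $e\equiv0$, the lemma holds with equality. Otherwise let $k_0$ be the first index with $e(k_0)>0$. Then $e\le0$ below $k_0$ and $e\ge0$ from $k_0$ on. Hence
$$
\mathrm{Cov}(h(Z),u(S))-c\,\mathrm{Cov}(S/d,u(S))=\mathbb E\big[e(S)\{u(S)-u(k_0)\}\big]\ge0 .\qquad∎
$$

## C Proof of Theorem 3

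We need the size of the extreme tail means, uniformly in the degree.

**Lemma 5.** *For $N\ge3$ and $p\in[\rho,1-\rho]$, both $p-a(d)$ and $b(d)-p$ are at least $\rho/\sqrt d$. If $\log(1/q)/\log N\to1$, then uniformly in such $p$ and in $d\ge1$,*
$$
\frac{p-a_q(d)}{p-a(d)}\to1,\qquad\frac{b_q(d)-p}{b(d)-p}\to1 .
$$

### C.1 Proof of Theorem 3

For $q=D^2(\log N)^3/N$ we have $\log(1/q)/\log N\to1$. For large $N$, also $\Delta\le\Delta_q=O\big(N/(\sqrt D\log N)\big)$. Lemma 5 gives $\sum_i\{p-a(d_i)\}\ge\rho N/\sqrt D$, so
$$
\Delta_q=o\Big(\sum_i\{p-a(d_i)\}\Big).\tag{6}
$$

*Part (a).* For any local binary $y_i$, the terms
$$y_i(1-A_{q,i})\qquad\text{and}\qquad 1-y_iA_{q,i}-(1-y_i)B_{q,i}$$
lie in $[1-1/q,1]$. Their $P^\circ$-variances are at most $2/q$, because $A_{q,i}$ and $B_{q,i}$ lie in $[0,1/q]$ and have mean one. Lemma 1 therefore applies to them. If $y_i$ depends only on $X_i$, both have mean zero under $P^\circ$.

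For $f\in\mathcal F_+$ we have $Y_i-\theta_i^*\ge0$ and $1-A_{q,i}\le1$. So
$$\sum_iY_i(1-A_{q,i})\le\psi+\sum_i\theta_i^*(1-A_{q,i}),$$
and Lemma 1 shows that $\ell_q$ is valid.

For any $f\in\mathcal F$, each unit counted by $K$ contributes at most $1$ to the sum in $\ell_q^K$. The remaining units form a fixed set on which $Y_i$ depends only on $X_i$. By Lemma 1, their total exceeds $\Delta_q$ with probability at most $1/N$. So $\ell^K_q$ is valid.

Now let $f\in\mathcal M$. The functions $1-A_q$ and $B_q-A_q$ are nondecreasing with mean zero. Lemma 3 gives
$$
\mathbb E^\circ[Y_i(1-A_{q,i})]\ge w_i\{p-a_q(d_i)\},
$$
$$
\mathbb E^\circ[1-Y_iA_{q,i}-(1-Y_i)B_{q,i}]=\mathbb E^\circ[Y_i(B_{q,i}-A_{q,i})]\ge w_i\{b_q(d_i)-a_q(d_i)\}.
$$
By Lemma 1, each bound is at least the sum of the corresponding right sides minus $2\Delta_q$, with probability at least $1-1/N$. Lemma 5, (6) and $w_i\le1$ give the stated inequalities.

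*Part (b).* Put $q'=1/(N\log N)$, $a_i=a_{q'}(d_i)$ and $b_i=b_{q'}(d_i)$. Let $F$ be the copy model on $I$ in which the $j(i)$ are independent and uniform on $\eta_i$. For $i\notin I$ set $F'_i=0$. For $i\in I$ set
$$
F_i'(x)=1\Big\{U_i\le\min\big(b_i,\ \max(a_i,\ S_i(x)/d_i)\big)\Big\}.
$$
Every value of $F'$ lies in $\mathcal M$. The laws of $F(x)$ and $F'(x)$ agree on
$$\mathcal E=\{x: a_i\le S_i(x)/d_i\le b_i\text{ for all }i\in I\}.$$

Since $A_{q'}$ vanishes above $k_{q'}$, we have $a_i\le k_{q'}/d_i$. Hence $P^\circ(S_i/d_i<a_i)\le q'$, and likewise $P^\circ(S_i/d_i>b_i)\le q'$. By (1),
$$P(X\notin\mathcal E)\le4Nq'=4/\log N .$$

Under $F'$,
$$
K=\#\{i\in I:a_i<U_i\le b_i\},\qquad\text{and on }\mathcal E,\quad\psi=\#\{i\in I:a_i<U_i\le S_i/d_i\}.
$$
By Hoeffding's inequality, $K$ exceeds $\sum_{i\in I}(b_i-a_i)+\Delta$ with probability at most $1/N$. Apply Lemma 1 to $\sum_{i\in I}S_i/d_i$, and then Hoeffding's inequality given $X$. This gives
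$$P\Big(\psi>\sum_{i\in I}(p-a_i)+2\Delta,\ X\in\mathcal E\Big)\le2/N .$$

In either case, Lemma 2 yields a copy model on $I$ under which $\ell$ exceeds the corresponding threshold with probability at most $\alpha+4/\log N+2/N$. Lemma 5 applied to $q'$, together with (6), puts the thresholds in the stated form. ∎

### C.2 Proof of Lemma 5

By symmetry it suffices to treat $b=b(d)$. Write $\beta=b-p$ and $b_q=b_q(d)$.

We have $\mathrm{kl}(t,p)\le(t-p)^2/\{p(1-p)\}\le(t-p)^2/\rho^2$. So $t=p+\rho/\sqrt d\le1$ satisfies $d\,\mathrm{kl}(t,p)\le1\le\log N$, and $\beta\ge\rho/\sqrt d$. Pinsker's inequality gives $d\beta^2\le(\log N)/2$.

*Upper bound.* For every real $s$, Jensen's inequality gives
$$e^{sdb_q}\le\mathbb E[B_q(S)e^{sS}]\le q^{-1}\mathbb Ee^{sS}.$$
Optimizing over $s$ yields $d\,\mathrm{kl}(b_q,p)\le\log(1/q)$.

If $b_q>b$, then $b<1$ and $d\,\mathrm{kl}(b,p)=\log N$. Since $\mathrm{kl}(\cdot,p)$ is convex and vanishes at $p$,
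$$\frac{b_q-p}{\beta}\le\frac{\mathrm{kl}(b_q,p)}{\mathrm{kl}(b,p)}\le\frac{\log(1/q)}{\log N}\to1 .$$

*Lower bound.* Fix $\epsilon\in(0,1)$ and put $t=p+(1-\epsilon)\beta$. Then $t\in[\rho,1-\epsilon\rho]$, and convexity gives $d\,\mathrm{kl}(t,p)\le(1-\epsilon)\log N$.

Let $\Lambda$ be the log likelihood ratio of $P_t=\mathrm{Bin}(d,t)$ to $\mathrm{Bin}(d,p)$. Under $P_t$ it has mean $d\,\mathrm{kl}(t,p)$ and variance
$$d\,t(1-t)(\operatorname{logit}t-\operatorname{logit}p)^2\le Cd\beta^2\le C\log N,$$
where $C$ depends only on $\epsilon$ and $\rho$.

Let $E=\{\Lambda\le\log(1/(2q))\}$. For large $N$ this threshold is at least $(1-\epsilon/2)\log N$. Chebyshev's inequality gives
$$\delta:=P_t(E^c)\le\frac{4C}{\epsilon^2\log N}.$$
Once $\delta\le1/2$, the law $P_t(\cdot\mid E)$ has density at most $1/q$ with respect to $\mathrm{Bin}(d,p)$. Among such densities, $B_q$ maximizes the mean of $S$, since it places the largest allowed mass on the largest values. By Cauchy–Schwarz,
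$$
b_q\ge\mathbb E_t[S/d\mid E]\ge t-\frac{\sqrt{\delta\,t(1-t)/d}}{1-\delta}\ge t-\sqrt{\delta/d}\ge p+\big(1-\epsilon-\sqrt\delta/\rho\big)\beta .
$$
Here $\delta\to0$ uniformly in $d$ and $p$, and $\epsilon$ is arbitrary. ∎

## D Proof of Theorem 4

Let $F$ be the copy model on $[N]$ with independent uniform choices $j(i)$. Define $F_i'(x)=1\{U_i\le S_i(x)/d\}$ if at least two units are treated, and $F'_i(x)=1\{U_i\le p\}$ otherwise. The laws of $F(x)$ and $F'(x)$ agree on the support of the design.

Every assignment in the support satisfies $X-p\mathbf 1\perp\mathbf 1$ and $\|X-p\mathbf 1\|_2^2=Np(1-p)$. Given $X$, the count $\psi(F')$ is a sum of independent Bernoulli variables, with mean
$$
\sum_i\Big|\frac{S_i}{d}-p\Big|=\frac{\|G(X-p\mathbf 1)\|_1}{d}\le\frac{\sqrt N\,\lambda\,\|X-p\mathbf 1\|_2}{d}=\frac\lambda d\sqrt{p(1-p)}\,N .
$$
By Hoeffding's inequality and Lemma 2, the stated bound on $\ell$ fails under $F$ with probability at most $\alpha+1/N$.

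Under $F$ we have $\theta^*=0$. So given $X$, the count $\psi(F)$ is a sum of independent Bernoulli variables with mean $\sum_iS_i/d=pN$. The stated bound on $\psi$ therefore fails with probability at most $1/N$.

The two failure probabilities total at most $\alpha+2/N$ on average over $F$. The same is then true for some value of $F$. ∎
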